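# Convergence of nonparametric adaptive control: a short proof from the kernel alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability proofs in adaptive control usually append the parameter estimate to the state of the system. When the unknown dynamics lies in a reproducing kernel Hilbert space, this produces a differential equation in infinite dimensions. We give a short proof of the main convergence theorem of Boffi, Tu, and Slotine in which no such equation appears. The closed loop is solved in its original finite-dimensional variables, and every estimate follows from the symmetry of one double integral of the kernel. The argument uses no feature map, no density over parameters, no differentiation in function space, and no uniform continuity estimate. It also proves more: the kernel need only be locally Lipschitz, which admits the Laplace kernel excluded by the original hypotheses. The companion theorems on interpolation and implicit regularization follow in a few lines each.

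## 1 Introduction

A standard way to analyze an adaptive controller is to treat the plant and the parameter estimate as one dynamical system, and to find a Lyapunov function for the pair. This costs little when there are finitely many parameters. With infinitely many, even the existence of solutions becomes a question about a vector field on a function space.

Boffi, Tu, and Slotine (2022), henceforth BTS, take this route for a nonparametric input that integrates a kernel along the past trajectory. Their main theorem (BTS, Theorem 4.5) states that this input achieves asymptotic tracking when the unknown dynamics belongs to the associated reproducing kernel Hilbert space (RKHS). The input involves no parameters, but the proof reintroduces them. It represents the input by a density in an $L_2$ space, shows that the resulting vector field is locally Lipschitz, and applies an existence theorem in Banach spaces. It then differentiates a Lyapunov functional along the infinite-dimensional flow, establishes uniform continuity of the dissipation, and invokes Barbalat's lemma.

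Here we work with the input as it is written. Its cumulative effect on the nominal Lyapunov function is an integral of the kernel over the triangle $0\le\sigma\le\tau\le t$. By symmetry, this is half of the integral over the square, which is the squared RKHS norm of the input. Completing a square then bounds all signals, and shows that the error spends only a finite amount of time above any positive level. Convergence follows because the nominal Lyapunov function can rise only at a bounded rate. Beyond elementary integration, the proof needs only the contraction principle and the Riesz representation theorem.

Section 2 discusses earlier work and Section 3 states the control problem. Section 4 derives the kernel identity and states the results, and Section 5 concludes. The proof of the main theorem consists of Observation 4.4, Proposition A.1, and Appendix B.1.

## 2 Related Work and Summary of Contributions

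**Adaptation in an RKHS.** The closest work is BTS, to whom the control law and the original forms of all three theorems below are due. Our inequality (4.5) is the integrated form of their Lyapunov inequality. Earlier, Bobade et al. (2019) studied adaptive estimation as an evolution on the product of a Euclidean space and an RKHS. There the kernel is evaluated along a plant trajectory that the estimator does not affect, so the error equation is linear. Smith and Egeland (2025) quote the BTS theorem in an application to crane control. We know of no other proof of the theorem in its full generality.

**Passivity.** Bounding the time integral of the adaptive cross term is the idea behind the hyperstability approach to adaptive control (Popov, 1973; Landau, 1979). Observation 4.4 supplies Popov's integral inequality for the kernel input. Positivity of a kernel and Picard iteration with memory are likewise classical tools for Volterra equations (Gripenberg et al., 1990).

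**Alternatives to Barbalat's lemma.** Direct convergence arguments were given by Tao (1997) and by Farkas and Wegner (2016), whose averaging device we use in Appendix B.2. Karafyllis and Chaillet (2020, Lemma 3) showed that a one-sided derivative bound suffices. The last step of our main proof is a special case of their principle, and we prove it directly.

**Contributions.** These tools are not new. Our contribution is to show that together they make the infinite-dimensional state unnecessary. Moving that state from $L_2$ to the RKHS would not achieve the same thing. The Lipschitz estimate for the lifted vector field would still rely on $x\mapsto\mathsf K(\cdot,x)$ being locally Lipschitz in the RKHS norm, which can fail for the kernels treated here (Example 4.3). We recover all three nonparametric theorems of BTS (Theorems 4.5, 4.7, and 4.8) under weaker hypotheses. We do not revisit their random feature results.

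## 3 Problem Formulation

**Adaptive control.** The state $x\in\mathbb R^n$ and the error signal $e\in\mathbb R^s$ start from fixed initial values and obey

$$
\begin{aligned}
\dot x&=f(x,t)+g(x,t)\big(u(x,t)-h(x)\big),\\
\dot e&=f_e(e,t)+g_e(x,t)\big(u(x,t)-h(x)\big).
\end{aligned}\tag{3.1}
$$

The function $h:\mathbb R^n\to\mathbb R^d$ is unknown, and the input $u$ should make $x$ track a bounded trajectory $x_d$. This is the system of BTS with $\alpha_p=0$, as in their theorem.

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. A map $a(y,t)$ is *regular* if it is measurable in $t$ and, for all finite $R$ and $T$:

- it is bounded on $\{|y|\le R\}\times[0,\infty)$;
- it is Lipschitz in $y$ on $\{|y|\le R\}$, uniformly for $t\in[0,T]$.

Solutions are locally absolutely continuous and satisfy (3.1) almost everywhere. They are $C^1$ when the data are continuous in $t$. A class-$\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty)$.

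### 3.2 Assumptions

**Assumption 3.1 (Regularity).** The maps $f,g,f_e,g_e$, and $h$ are regular.

**Assumption 3.2 (Error signal).** Along a closed-loop solution on $[0,T)$, where $0<T\le\infty$:

(i) if $e$ is bounded, then $x-x_d$ is bounded;

(ii) if $T=\infty$ and $e(t)\to0$, then $x(t)-x_d(t)\to0$.

**Assumption 3.3 (Nominal stability).** There are a $C^1$ function $Q(e,t)$, whose gradient $\nabla Q$ in $e$ is regular, and class-$\mathcal K_\infty$ functions $\rho,\mu_1,\mu_2$ such that for all $e$ and $t$,

$$
\nabla Q(e,t)^{\mathsf T}f_e(e,t)+\partial_tQ(e,t)\le-\rho(|e|),\qquad \mu_1(|e|)\le Q(e,t)\le\mu_2(|e|).
$$

**Remark 3.4.** These are the parts of Assumptions 3.3, 3.4, and 3.7 of BTS that we need, with two conventions made explicit. First, their existence argument uses continuity in $t$, which we relax to measurability. Second, they print condition (i) for intervals $[0,T]$, but their proof applies it on the maximal interval of existence and on $[0,\infty)$. We state it in the form they use. Appendix C shows that the theorem is false if $T=\infty$ is omitted.

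## 4 Nonparametric adaptive control

### 4.1 Kernels

**Definition 4.1.** A real Hilbert space $\mathcal H$ of functions $\mathbb R^n\to\mathbb R^d$ is an RKHS with kernel $\mathsf K:\mathbb R^n\times\mathbb R^n\to\mathbb R^{d\times d}$ if $\mathsf K(\cdot,y)w\in\mathcal H$ and $\langle\phi,\mathsf K(\cdot,y)w\rangle_{\mathcal H}=\phi(y)^{\mathsf T}w$ for all $y\in\mathbb R^n$, $w\in\mathbb R^d$, and $\phi\in\mathcal H$.

The definition and the Cauchy–Schwarz inequality give

$$
\mathsf K(x,y)=\mathsf K(y,x)^{\mathsf T},\qquad |\phi(y)|\le|\mathsf K(y,y)|^{1/2}\|\phi\|_{\mathcal H}.\tag{4.1}
$$

**Assumption 4.2 (Kernel).** The function $h$ lies in an RKHS $\mathcal H$ whose kernel is Lipschitz on bounded subsets of $\mathbb R^n\times\mathbb R^n$.

This follows from Assumptions 4.3 and 4.4 of BTS. They require $h\in\mathcal H$ and $\mathsf K(x,y)=\int\Phi_x(\theta)\Phi_y(\theta)^{\mathsf T}d\nu(\theta)$. With $\|A\|_\nu^2:=\int|A(\theta)|^2d\nu(\theta)$, they also require $\|\Phi_x\|_\nu<\infty$ and $\|\Phi_x-\Phi_{x'}\|_\nu\le L_R|x-x'|$ on each ball of radius $R$. On that ball, Cauchy–Schwarz gives

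$$
|\mathsf K(x,y)-\mathsf K(x',y)|\le L_R\big(\|\Phi_0\|_\nu+L_RR\big)|x-x'|,
$$

and symmetry handles the second argument. The converse implication fails.

**Example 4.3 (Laplace kernel).** The kernel $\mathsf K(x,y)=\exp(-|x-y|)I$ is Lipschitz. However, every feature map for it satisfies

$$
\|\Phi_x-\Phi_y\|_\nu^2\ge|\mathsf K(x,x)-\mathsf K(x,y)-\mathsf K(y,x)+\mathsf K(y,y)|=2-2\exp(-|x-y|),
$$

which is not $O(|x-y|^2)$. The right-hand side also equals $\|\mathsf K(\cdot,x)w-\mathsf K(\cdot,y)w\|_{\mathcal H}^2$ for each unit vector $w$.

### 4.2 The kernel identity

Fix a learning rate $\gamma>0$ and write $u_t=u(\cdot,t)$. The nonparametric input of BTS is

$$
u_t(y)=\int_0^t\mathsf K(y,x(\tau))\,c(\tau)\,d\tau,\qquad c(t)=-\gamma\,g_e(x(t),t)^{\mathsf T}\nabla Q(e(t),t).\tag{4.2}
$$

The following observation concerns only the first of these formulas, and does not involve the dynamics.

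**Observation 4.4 (Kernel identity).** *Let $\mathsf K$ be continuous. On $[0,t]$, let $x$ be any continuous curve and let $c$ be any bounded measurable signal. Then $u_t\in\mathcal H$, and*

$$
\int_0^tc(\tau)^{\mathsf T}\phi(x(\tau))\,d\tau=\langle u_t,\phi\rangle_{\mathcal H}\quad\text{for all }\phi\in\mathcal H,\tag{4.3}
$$

$$
\int_0^tc(\tau)^{\mathsf T}u_\tau(x(\tau))\,d\tau=\tfrac12\|u_t\|_{\mathcal H}^2.\tag{4.4}
$$

*Proof.* By (4.1), the left side of (4.3) is a bounded linear functional of $\phi$. Let $r\in\mathcal H$ be its Riesz representative. Taking $\phi=\mathsf K(\cdot,y)w$ gives $r(y)^{\mathsf T}w=u_t(y)^{\mathsf T}w$, so $r=u_t$. This proves (4.3). Taking $\phi=u_t$ gives

$$
\|u_t\|_{\mathcal H}^2=\int_0^t\!\!\int_0^tc(\tau)^{\mathsf T}\mathsf K(x(\tau),x(\sigma))\,c(\sigma)\,d\sigma\,d\tau.
$$

The integrand is bounded and symmetric in $(\sigma,\tau)$. The triangle $\sigma\le\tau$ therefore contributes half of the integral, which is (4.4). ∎

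### 4.3 Main results

Our first result contains Theorem 4.5 of BTS.

**Theorem 4.5 (Convergence).** *Let Assumptions 3.1–3.3 and 4.2 hold, and let $\gamma>0$. Then the closed loop (3.1), (4.2) has a unique solution on $[0,\infty)$, and both $x$ and $e$ are bounded. For all $t\ge0$, we have $u_t\in\mathcal H$ and*

$$
Q(e(t),t)+\int_0^t\rho(|e(\tau)|)\,d\tau+\frac{\|u_t-h\|_{\mathcal H}^2}{2\gamma}\le Q(e(0),0)+\frac{\|h\|_{\mathcal H}^2}{2\gamma}.\tag{4.5}
$$

*Finally, $e(t)\to0$ and $x(t)-x_d(t)\to0$ as $t\to\infty$.*

The next result contains their Theorem 4.7. Its Lipschitz hypothesis is that of their Definition 4.6, and their additional moment condition on the features is not needed.

**Theorem 4.6 (Interpolation).** *In the setting of Theorem 4.5, suppose that $f_e(0,t)=0$ for all $t$. Suppose also that $f_e$ and $g_e$ are Lipschitz on $\{|y|\le R\}\times[0,\infty)$ for every $R$. Then*

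$$
g_e(x(t),t)\big(u_t(x(t))-h(x(t))\big)\to0.
$$

The last result contains their Theorem 4.8.

**Theorem 4.7 (Implicit regularization).** *In the setting of Theorem 4.5, let $\mathcal A$ be the set of functions in $\mathcal H$ that agree with $h$ on $\{x(t):t\ge0\}$. If $u_t$ converges pointwise to some $u_\infty\in\mathcal A$, then $u_\infty$ is the unique element of least norm in $\mathcal A$.*

## 5 Conclusions and future directions

The convergence of the nonparametric input rests on the reproducing property and on the symmetry of the kernel. In the proof of Theorem 4.5, the Lipschitz condition on $\mathsf K$ serves only to construct and continue a unique solution, and the estimates themselves need only continuity. The final step gives no rate, since it does not locate the times at which the error is large. It would be interesting to find conditions on the kernel and the desired trajectory that control those times.

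## References

P. Bobade, S. Majumdar, S. Pereira, A. J. Kurdila, and J. B. Ferris. Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces. *Advances in Computational Mathematics*, 45, 2019. arXiv:1707.01567.

N. M. Boffi, S. Tu, and J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *Journal of Machine Learning Research*, 23(281):1–46, 2022. Numbering follows arXiv:2106.03589, version of August 2022.

B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly*, 123(8), 2016. arXiv:1411.1611.

G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

I. Karafyllis and A. Chaillet. Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barbălat's lemma. arXiv:2012.07607, 2020.

I. D. Landau. *Adaptive Control: The Model Reference Approach*. Marcel Dekker, 1979.

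V. M. Popov. *Hyperstability of Control Systems*. Springer, 1973.

B. Schölkopf, R. Herbrich, and A. J. Smola. A generalized representer theorem. In *Computational Learning Theory*, 2001.

T. Smith and O. Egeland. Nonparametric adaptive payload tracking for an offshore crane. arXiv:2503.12250, 2025.

G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5):698, 1997.

## A Preliminary results

The usual Picard argument applies directly to the curve $z=(x,e)$ in $\mathbb R^{n+s}$.

**Proposition A.1.** *Under Assumptions 3.1, 3.3, and 4.2, the closed loop has a unique maximal solution $z$ on an interval $[0,T_*)$. If $z$ is bounded, then $T_*=\infty$.*

*Proof.* Substituting (4.2) into (3.1) gives $\dot z(t)=F[z](t)$, where $F[z](t)$ depends only on the restriction of $z$ to $[0,t]$. Fix $R,T<\infty$, and consider continuous curves with $|z|\le R+1$ and times $t\le T+1$. Then $F[z](t)$ is formed from bounded Lipschitz functions of $z(t)$ and $z(\tau)$ by sums, products, and one integration over $\tau\in[0,t]$. Hence there is $L=L(R,T)\ge1$ such that

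$$
|F[z](t)|\le L,\qquad |F[z](t)-F[\tilde z](t)|\le L\max_{[0,t]}|z-\tilde z|.
$$

Suppose a solution with $|z|\le R$ is given on $[0,t_0]$, where $0\le t_0\le T$, and let $0<\delta\le1/(2L)$. Its continuous extensions to $[0,t_0+\delta]$ with $|z|\le R+1$ form a complete metric space in the supremum norm. Replacing $z(t)$ by $z(t_0)+\int_{t_0}^tF[z](\tau)\,d\tau$ for $t\ge t_0$ maps this space into itself with Lipschitz constant at most $1/2$. The fixed point extends the solution by $\delta$. The extension is unique, because the bound $|F|\le L$ keeps any solution in the ball until time $t_0+\delta$.

Starting from $t_0=0$, we obtain a unique maximal solution. If it were bounded by $R$ with $T_*<\infty$, then taking $T=T_*$, $\delta=1/(2L)$, and $t_0>T_*-\delta$ would extend it past $T_*$. ∎

## B Omitted proofs for Section 4

### B.1 Proof of Theorem 4.5

Take the maximal solution from Proposition A.1, and set

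$$
q(t)=Q(e(t),t),\qquad v(t)=u_t(x(t))-h(x(t)).
$$

**Energy.** The chain rule, Assumption 3.3, and the definition of $c$ give, almost everywhere on $[0,T_*)$,

$$
\dot q\le-\rho(|e|)-\gamma^{-1}c^{\mathsf T}v.\tag{B.1}
$$

By Observation 4.4, for every $t<T_*$ we have $u_t\in\mathcal H$ and

$$
\int_0^tc^{\mathsf T}v\,d\tau=\tfrac12\|u_t\|_{\mathcal H}^2-\langle u_t,h\rangle_{\mathcal H}=\tfrac12\|u_t-h\|_{\mathcal H}^2-\tfrac12\|h\|_{\mathcal H}^2.
$$

Integrating (B.1) therefore yields (4.5) on $[0,T_*)$.

**Boundedness.** All three terms on the left of (4.5) are nonnegative, so each is bounded. Since $\mu_1(|e|)\le q$, the error $e$ is bounded, and then so is $x$ by Assumption 3.2(i). Proposition A.1 gives $T_*=\infty$. The signal $c$ is bounded by regularity, and $v$ is bounded by (4.1) with $\phi=u_t-h$. Thus (B.1) gives $\dot q\le C$ almost everywhere, for some constant $C\ge0$.

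**Convergence.** Fix $\varepsilon>0$. Wherever $q>\varepsilon$, we have $\rho(|e|)\ge\rho(\mu_2^{-1}(\varepsilon))>0$. By (4.5), the set $\{q>\varepsilon\}$ therefore has finite measure. For all large $t$, its intersection with $[t-\varepsilon,\infty)$ has measure less than $\varepsilon$, so some $\tau\in[t-\varepsilon,t]$ satisfies $q(\tau)\le\varepsilon$. It follows that

$$
q(t)\le q(\tau)+C(t-\tau)\le(1+C)\varepsilon.
$$

Hence $q(t)\to0$, and so $e(t)\to0$. Assumption 3.2(ii) gives $x(t)-x_d(t)\to0$. ∎

### B.2 Proof of Theorem 4.6

By Appendix B.1, the quantities $x$, $c$, $v$, and $\|u_t-h\|_{\mathcal H}$ are bounded, and hence so is $\dot x$. For $\phi\in\mathcal H$, the reproducing property and Cauchy–Schwarz give

$$
|\phi(y)-\phi(y')|^2\le\|\phi\|_{\mathcal H}^2\,|\mathsf K(y,y)-\mathsf K(y,y')-\mathsf K(y',y)+\mathsf K(y',y')|.
$$

The last factor is $O(|y-y'|)$ on bounded sets. Applying this with $\phi=u_\tau-h$, we find, uniformly in $t$ and $\tau$,

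$$
v(t)-v(\tau)=\int_\tau^t\mathsf K(x(t),x(\sigma))c(\sigma)\,d\sigma+\phi(x(t))-\phi(x(\tau))=O\big(|t-\tau|+|t-\tau|^{1/2}\big).
$$

Since $t\mapsto g_e(x(t),t)$ is bounded and Lipschitz, $p(t):=g_e(x(t),t)v(t)$ is uniformly continuous. Moreover, $|f_e(e(t),t)|=O(|e(t)|)\to0$. For each fixed $\delta>0$, it follows that

$$
\int_t^{t+\delta}p\,d\tau=e(t+\delta)-e(t)-\int_t^{t+\delta}f_e(e(\tau),\tau)\,d\tau\longrightarrow0.
$$

Comparing $p(t)$ with its average over $[t,t+\delta]$ gives $\limsup_{t\to\infty}|p(t)|\le\sup_{|\sigma-\tau|\le\delta}|p(\sigma)-p(\tau)|$. Now let $\delta\to0$. ∎

### B.3 Proof of Theorem 4.7

We use the orthogonality argument familiar from the representer theorem (Schölkopf et al., 2001). The family $u_t$ is bounded in $\mathcal H$ by (4.5), and the functions $\mathsf K(\cdot,y)w$ span a dense subspace. Pointwise convergence therefore implies that $u_t\to u_\infty$ weakly.

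Let $\bar h\in\mathcal A$. The function $\phi=\bar h-u_\infty$ vanishes along the trajectory, so $\langle u_t,\phi\rangle_{\mathcal H}=0$ for all $t$ by (4.3). In the limit, $\langle u_\infty,\phi\rangle_{\mathcal H}=0$, and hence

$$
\|\bar h\|_{\mathcal H}^2=\|u_\infty\|_{\mathcal H}^2+\|\bar h-u_\infty\|_{\mathcal H}^2.
$$

This proves both minimality and uniqueness. ∎

## C Details of Remark 3.4

This example plays no part in the proofs. It shows that Assumption 3.2(i) must include $T=\infty$.

Take $n=s=d=1$, $\gamma=1$, $\mathsf K\equiv h\equiv f\equiv1$, $g\equiv x_d\equiv0$, $f_e=-e$, and $Q=e^2/2$, with zero initial values. Choose a smooth function $\eta$ that vanishes on $(-\infty,0]$, satisfies $|\eta|\le1/2$ and $\int\eta^2\le1/8$, and does not tend to zero at $+\infty$. A train of narrowing bumps will do. Put

$$
a(y)=-\Big(1-\eta(y)^2-2\int_0^y\eta^2\Big)^{1/2},\qquad g_e(y,t)=\frac{\eta'(y)+\eta(y)}{a(y)}.
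$$

Since $a^2\ge1/2$, the map $g_e$ is smooth and regular. We have $a(0)=-1$, $a'=-g_e\eta$, and $\eta'=-\eta+g_ea$. The closed-loop solution is therefore

$$
x(t)=t,\qquad e(t)=\eta(t),\qquad u_t\equiv1+a(t).
$$

Along this solution, Assumption 3.2(i) holds for every finite $T$, and Assumption 3.2(ii) holds vacuously. All the other hypotheses hold, including the feature assumptions of BTS with $\Phi\equiv1$. Nevertheless, $x$ is unbounded and $e$ does not tend to zero.
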